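# Chaos in the Final Iterations of a Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential minimal optimization (SMO) converges linearly when the kernel matrix is positive definite and the problem is nondegenerate. Under the same assumptions, we ask whether its final iterations settle into a cycle, as those of steepest descent do. With ties broken by index, they terminate or cycle if at most three variables are free. For every larger number they can be chaotic. With four free variables, we find an open set of kernel matrices on which any given sequence of $n$ nearly maximal violating pairs can arise only from an exponentially small fraction of the starting points near the optimum. This covers the first and second order rules of LIBSVM. For each larger number of free variables, we prove the same for the first order rule, with ties broken by index, on open sets of problems and starting points. Finally, for five equidistant points and an open set of starts, every rate in $[1/4,2^{-4/3}]$ occurs, almost every start has the rate $0.3180$ (to four digits), and a topologically generic start has no rate.

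# 1 Introduction

A support vector machine (SVM) with training vectors $x_1,\ldots,x_l$ and labels $y_i=\pm1$ is trained by solving

$$\begin{aligned}\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad y^T\alpha=0.\end{aligned}\tag{1.1}$$

Here $e=(1,\ldots,1)^T$, $Q_{ij}=y_iy_jK_{ij}$, and $K$ is the kernel matrix. A decomposition method repeatedly minimizes $f$ over a small working set of variables. We study working sets of size two. This is the SMO method (Platt, 1998; Keerthi et al., 2001), which is used by LIBSVM (Chang and Lin, 2011) and is a special case of $SVM^{light}$ (Joachims, 1998).

Lin (2001) proved that this method converges at least linearly, by adapting the analysis of steepest descent. He also worked out one problem exactly: for three equidistant points, each final iteration divides the error in $f$ by four. For steepest descent, such regular behavior is the rule. By a theorem of Akaike (1959), its normalized errors approach a cycle of length two, and the rate of convergence can be read off from that cycle. One may therefore expect that SMO ends by cycling through a fixed list of working sets, and that its rate is that of a fixed linear iteration.

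We show that there is no such theorem for SMO. Cycling is guaranteed with up to three free variables. For every larger number, there are open sets of problems and starting points on which the working sets keep revealing new information about the start, at a positive rate. With four free variables this can happen for almost perfectly conditioned kernels, and no nearly greedy selection rule avoids it. On these problems, using the same working sets from another start is exponentially slower. Lin's own example becomes chaotic when three points are replaced by five, and its rate may then fail to exist.

Section 2 describes the selection rules and their final iterations, and Section 3 reviews earlier work. The main results are in Section 4. Section 5 treats the RBF kernel and the usual start $\alpha=0$. Section 6 analyzes equidistant points for every $l$, and Section 7 discusses what remains open.

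# 2 The Method and Its Final Iterations

Let $G_i(\alpha)\equiv-y_i\nabla f(\alpha)_i$, $\eta_{ij}\equiv K_{ii}+K_{jj}-2K_{ij}$, and

$$I_{up}\equiv\{i\mid \alpha_i<C,\,y_i=1\text{ or }\alpha_i>0,\,y_i=-1\},\qquad I_{low}\equiv\{i\mid \alpha_i<C,\,y_i=-1\text{ or }\alpha_i>0,\,y_i=1\}.$$

A pair $i\in I_{up}$, $j\in I_{low}$ is *violating* if $G_i>G_j$. A feasible point is optimal exactly when it has no such pair. Iteration $k=0,1,\ldots$ selects a violating pair $B_k$ and minimizes $f$ over its two variables, which gives $\alpha^{k+1}$. Two rules are standard.

- **Rule 1** (maximal violating pair). The index $i$ maximizes $G_i$ over $I_{up}$, and $j$ minimizes $G_j$ over $I_{low}$.
- **Rule 2** (Fan et al., 2005). The index $i$ is the same, and $j$ maximizes $(G_i-G_j)^2/\eta_{ij}$ among the violating pairs $(i,j)$.

Unless stated otherwise, ties go to the smallest index. We use exact arithmetic and no stopping tolerance. The assumptions throughout are those of Lin (2001).

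**Assumption 1** *$K$ is positive definite.*

Let $\alpha^*$ be the optimum, $f^*\equiv f(\alpha^*)$, and $F\equiv\{i\mid 0<\alpha_i^*<C\}$ the set of free variables. We suppose $|F|\ge2$. The numbers $G_i(\alpha^*)$, $i\in F$, have a common value $b^*$.

**Assumption 2 (Nondegeneracy)** *$G_i(\alpha^*)\ne b^*$ for all $i\notin F$.*

Define

$$\Omega\equiv\{\alpha\mid y^T\alpha=0,\ \alpha_i=\alpha_i^*\text{ for }i\notin F,\ f(\alpha)<f^*+\epsilon_0\}.$$

We take $\epsilon_0>0$ so small that, throughout $\Omega$, the variables in $F$ are strictly between their bounds and every violating pair lies in $F$. The assumptions make this possible. A run that starts in $\Omega$ stays there, and none of its steps is cut short by a bound. "Almost every" point of $\Omega$ refers to $(|F|-1)$-dimensional volume.

For $\alpha\in\Omega$ and $i\in F$, put $u_i\equiv y_i(\alpha_i-\alpha_i^*)$ and $v_i\equiv G_i(\alpha)-b^*$. Then $u$ lies in $U\equiv\{u\mid e^Tu=0\}$. We measure lengths, angles and areas in $U$ with the norm $\|u\|^2\equiv u^TK_{FF}u$. Thus

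$$v=-K_{FF}u,\qquad f(\alpha)-f^*=\tfrac12\|u\|^2,$$

and $\Omega$ corresponds to a ball in $U$.

For $B=\{i,j\}$, let $d_B$ have entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. An iteration with working set $B$ replaces $u$ by

$$P_Bu=u+\frac{v_i-v_j}{\eta_{ij}}\,d_B.\tag{2.1}$$

This is the orthogonal projection onto $H_B\equiv\{u\in U\mid v_i=v_j\}$, the hyperplane with normal $d_B$.

We call $B$ *$\sigma$-greedy* at $u$ if

$$|v_i-v_j|\ge\sigma\,(\max_t v_t-\min_t v_t).\tag{2.2}$$

Rule 1 is $1$-greedy. Comparing the choice of Rule 2 with that of Rule 1 shows that Rule 2 is $\sigma$-greedy whenever $\sigma^2\le\min\eta_{ij}/\max\eta_{ij}$, where $i\ne j$ range over $F$.

The *rate* of a run is $\lim_k(f(\alpha^k)-f^*)^{1/k}$, if this limit exists.

# 3 Existing Convergence Results

Our starting point is the following result.

**Theorem 1 (Lin, 2001)** *Under Assumptions 1 and 2, there is $c<1$ such that Rule 1 satisfies $f(\alpha^{k+1})-f^*\le c\,(f(\alpha^k)-f^*)$ for all large $k$.*

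Chen et al. (2006) extended it to pairs whose violation is a fixed fraction of the maximum, which includes Rule 2. Further bounds for SMO and related methods are in List and Simon (2009), Ramesh et al. (2023), and Gladin and Ibodova (2026). These works bound the error. They do not determine the limiting behavior of a greedy run.

For steepest descent on a strictly convex quadratic, that behavior was found by Akaike (1959); see also Forsythe (1968). Pronzato et al. (2000) developed the approach of normalizing the error and treating the result as a dynamical system, and we follow it. They and van den Doel and Ascher (2012) report chaos in gradient methods with modified step lengths. In our setting every step is an exact minimization, and the chaos comes only from the choice of the working set. We know of no earlier proof of it.

We need one result from ergodic theory (Lasota and Yorke, 1973; Li and Yorke, 1978; see Boyarsky and Góra, 1997).

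**Theorem 2** *Let $T$ be a map of a compact interval into itself with finitely many monotone branches, each $C^2$ up to its endpoints. Suppose $\inf|(T^N)'|>1$ for some $N$. Then $T$ has finitely many ergodic absolutely continuous invariant probability measures, and at least one. For any bounded measurable function, the time average along Lebesgue almost every orbit converges to its integral under one of these measures. If every branch is onto, the measure is unique.*

# 4 Main Results on the Final Iterations

With few free variables, the expected picture is correct.

**Theorem 3** *Let $|F|\le3$ and $\alpha^0\in\Omega$. Under Rule 1 or Rule 2, either $\alpha^*$ is reached in finitely many iterations, or both $B_k$ and $(f(\alpha^{k+1})-f^*)/(f(\alpha^k)-f^*)$ are eventually periodic.*

**Proof.** If $|F|=2$, one iteration suffices. If $|F|=3$, each $H_B$ is a line, so for $k\ge1$ a nonzero $u^k$ lies on one of six rays. The ray determines the working set, the ratio, and the next ray. □

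Now let $|F|=4$. For $0<\delta\le1/100$, define

$$K^\delta\equiv\begin{bmatrix}1&\delta&2\delta&3\delta\\ \delta&1&3\delta&2\delta\\ 2\delta&3\delta&1&\delta\\ 3\delta&2\delta&\delta&1\end{bmatrix},\qquad \sigma\equiv1-\frac{6\delta}{5}.$$

Each $H_B$ is now a plane. Let $\cos(B,B')$ be the absolute cosine of the angle between $d_B$ and $d_{B'}$. On $H_B$, the map $P_{B'}$ multiplies areas by $\cos(B,B')$, and multiplies lengths by at least this factor.

A *chain* consists of a nonzero $u^1\in H_{B_0}$ and pairs $B_1,\ldots,B_n$ such that $B_k$ is $\sigma$-greedy at $u^k$, where $u^{k+1}=P_{B_k}u^k$. We do not require $B_0$ to be greedy. Put

$$D_n\equiv\prod_{k=1}^n\cos(B_{k-1},B_k).$$

Two technical lemmas, proved at the end of this section, give a neighborhood $\mathcal N$ of $K^\delta$ among symmetric matrices and constants $c$ and $\theta<1$ with the following property. If $K_{FF}\in\mathcal N$, then $\cos(B,B')>0$ for all $B,B'$, and every chain satisfies

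$$\|u^{n+1}\|^2\le c\,\theta^nD_n\|u^1\|^2.\tag{4.1}$$

So the squared error decays exponentially faster than areas do. Since

$$\sigma^2<\frac{1-3\delta}{1-\delta}=\frac{\min\eta_{ij}}{\max\eta_{ij}}$$

at $K^\delta$, we may also assume that both rules are $\sigma$-greedy on $\mathcal N$.

**Theorem 4** *Let $|F|=4$ and $K_{FF}\in\mathcal N$.*

1. *For any $B_0,\ldots,B_n$, the starting points from which this sequence is $\sigma$-greedy fill at most a fraction $c\,\theta^n$ of $\Omega$.*
2. *For almost every $\alpha^0\in\Omega$, every $\sigma$-greedy run is infinite, its working sets are not eventually periodic, and $u^k/\|u^k\|$ has infinitely many limit points.*
3. *Let $\{\alpha^k\}$ be an infinite $\sigma$-greedy run in $\Omega$. For every $\bar\alpha^0\in\Omega$ outside one plane, the iterates obtained from $\bar\alpha^0$ with the working sets of that run satisfy*
$$f(\bar\alpha^k)-f^*\ge\bar c\,\theta^{-2k}\,(f(\alpha^k)-f^*),\qquad k\ge1,$$
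*for some $\bar c>0$.*

**Proof.** Take nonzero $u^1,\bar u^1\in H_{B_0}$ and apply $P_{B_1},\ldots,P_{B_n}$ to both. The area that they span is multiplied by $D_n$. Hence

$$D_n\|u^1\|\,\|\bar u^1\|\sin\angle(u^1,\bar u^1)\le\|u^{n+1}\|\,\|\bar u^{n+1}\|.\tag{4.2}$$

If both vectors form chains with these pairs, (4.1) gives

$$\sin\angle(u^1,\bar u^1)\le c\,\theta^n.\tag{4.3}$$

Thus $P_{B_0}u^0$ is confined to a double wedge in $H_{B_0}$. The ball $\Omega$ is symmetric about the axis $d_{B_0}$, and $(2/\pi)\arcsin x\le x$. This proves part 1.

If only $u^1$ forms a chain, we use (4.1) to eliminate $D_n$ from (4.2):

$$\|\bar u^{n+1}\|\ge\frac{\|\bar u^1\|\sin\angle(u^1,\bar u^1)}{c\,\theta^n\|u^1\|}\,\|u^{n+1}\|.$$

This proves part 3. The excluded plane is the one on which $\bar u^1$ is parallel to $u^1$.

For part 2, note that all cosines are positive, so a run with $u^1\ne0$ never terminates. By (4.3), an infinite sequence of pairs forms a chain with at most one line of $H_{B_0}$. There are countably many eventually periodic sequences, so only countably many lines admit one.

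Suppose finally that the lines spanned by the $u^k$ have finitely many limit lines. Let $\omega_k$ be the limit line nearest to $u^k$. For large $k$, the quadruple $(\omega_k,B_{k-1},B_k,\omega_{k+1})$ is one that occurs infinitely often. By continuity, $\omega_k\subset H_{B_{k-1}}$, the pair $B_k$ is $\sigma$-greedy on $\omega_k$, and $P_{B_k}\omega_k=\omega_{k+1}$.

The lines $\omega_k$ therefore form a chain with the same pairs as the run, and (4.3) shows that $u^k\in\omega_k$ for large $k$. Some $(\omega_k,B_{k-1})$ occurs twice. Repeating the intermediate pairs forever gives an eventually periodic chain from $u^1$. So $u^1$ lies on one of the countably many lines already excluded. □

By part 1, if the start is uniform in $\Omega$ and the rule is deterministic, the Shannon entropy of $(B_0,\ldots,B_n)$ is at least $n\ln(1/\theta)-\ln c$. This is the sense in which we use the word chaos. Although there is no limit cycle, a rate still exists almost surely.

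**Theorem 5** *Let $|F|=4$ and $K_{FF}\in\mathcal N$, and use Rule 1 or Rule 2. For almost every $\alpha^0\in\Omega$, the rate exists and takes one of finitely many values. It equals*

$$e^{-\chi}\lim_n D_n^{1/n},$$

*where $\chi\ge\ln(1/\theta)>0$ is the Lyapunov exponent of the normalized iteration.*

**Proof.** Consider the disjoint union of the unit circles of the six planes $H_B$. The normalized iteration is

$$T(B,u)=(B',\,P_{B'}u/\|P_{B'}u\|),$$

where $B'$ is the pair selected at $u$. The selection depends on the signs of finitely many linear and quadratic forms, so it is constant on each of finitely many arcs. On each arc, $T$ is the restriction of an analytic diffeomorphism between circles. Comparing the areas of thin sectors gives

$$|T'|=\cos(B,B')/\|P_{B'}u\|^2.\tag{4.4}$$

Hence $|(T^n)'|\ge1/(c\,\theta^n)$ by (4.1).

Cut the circles open and place them end to end. Theorem 2 then applies to the bounded functions $\ln\cos(B,B')$ and $\ln|T'|$, and the average of the latter is $\chi$. By (4.4), the average of $\ln(\|u^{k+1}\|^2/\|u^k\|^2)$ is the difference of the two averages. Null sets of directions of $u^1$ correspond to null sets in $\Omega$. □

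Chaos also occurs robustly with any larger number of free variables.

**Theorem 6** *For every $l\ge5$, there are $y$, $C$, and a nonempty open set of positive definite matrices $K$ for which all $l$ variables are free and the following holds. There are a nonempty open set $\mathcal O\subset\Omega$ and constants $c'$ and $\theta'<1$ such that the points of $\mathcal O$ from which Rule 1 produces any given $B_0,\ldots,B_n$ have volume at most $c'(\theta')^n$. In particular, for almost every start in $\mathcal O$, the working sets are not eventually periodic.*

**Proof.** We attach $l-4$ *extra* variables to a *core* $\{1,2,3,4\}$. Every core step will force one step on each extra variable, and these steps will barely disturb the core.

Fix $\delta=1/100$. Only differences between entries of $v$ matter, so we regard $v$ modulo constants. Let $|v|$ be the range (maximum minus minimum) of all its entries, and $R(v)$ the range of its core entries. Let $\pi v$ be the error vector that produces these core entries in the four-variable problem with matrix $K^\delta$. Norms, angles, $H_B$ and $P_B$ refer to that problem.

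All cosines are positive, so there are $c_0,\epsilon_1>0$ with the following property. If $\pi v\neq0$ is within angle $\epsilon_1$ of $H_B$, then $B$ is not a maximal violating pair of the core, and every other projection $P_{B'}$ leaves a core range of at least $c_0R(v)$.

Put $\zeta\equiv c_0/(6(l-4))$ and $w\equiv(1,2,3,4)^T$. Let $K$ be any symmetric matrix within $1/M$, entry by entry, of

$$\begin{bmatrix}K^\delta&Mwe^T\\ Mew^T&M^3I-\zeta M^2(ee^T-I)\end{bmatrix}.$$

For large $M$ it is positive definite, as its Schur complement shows. Constants in $O(\cdot)$ below do not depend on $M$.

*Step 1: one cycle.* Suppose $|v|=R(v)\equiv R>0$ and $\pi v$ is within angle $\epsilon_1$ of $H_B$. Ties go to the smallest index, so Rule 1 selects a core pair $B'=\{i,j\}\neq B$. Its step length $\tau=(v_i-v_j)/\eta_{ij}$ lies between $R/2$ and $R/1.9$.

This step changes every extra entry by $-\tau M(w_i-w_j)+O(R/M)$. All extra entries therefore land on the same side of the core, at distances between $MR/3$ and $2MR$. By symmetry, suppose they land below it.

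Rule 1 next pairs the largest core entry with the lowest extra entry. By (2.1), this step has three effects:

- it makes these two entries equal;
- it changes the core entries by $O(R/M)$;
- it lowers every other extra entry by between $\zeta R/4$ and $3\zeta R$.

The same then happens for each remaining extra entry. An entry that has been raised never exceeds the core maximum, and it is later lowered by at most $3(l-4)\zeta R=c_0R/2$ in total. The core range is at least $c_0R-O(R/M)$. So after this *cycle* of $l-3$ iterations we again have $|v|=R(v)$.

*Step 2: the linear map of a cycle.* Fix the pairs of a cycle and apply them to an arbitrary $v$. The same computation shows that the new core part is $P_{B'}\pi v$, up to $O(|v|/M)$. To the same accuracy, each extra entry ends at the value of its core partner minus $N_1\zeta\tau(w_i-w_j)$, where $N_1$ is the number of later steps in the cycle.

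Thus the cycle acts as $A_0+O(1/M)$. Here $A_0$ is one of finitely many linear maps that are independent of $M$, depend only on $\pi v$, and satisfy $\pi A_0v=P_{B'}\pi v$.

Choose $\Lambda\ge2$ such that $|A_0v|\le(\Lambda/2)R(A_0v)$ whenever $\pi v$ is within angle $\epsilon_1$ of a plane $H_B$ with $B\ne B'$. For $0<\epsilon\le\epsilon_1$, define the cones

$$\mathcal C_B\equiv\{v\mid |v|\le\Lambda R(v),\ \angle(\pi v,H_B)\le\epsilon\},$$

including $v=0$. For $M$ large, a cycle with core pair $B'\ne B$ maps $\mathcal C_B$ into $\mathcal C_{B'}$ and sends no nonzero vector of $\mathcal C_B$ to zero. Call a nonzero $v\in\mathcal C_B$ *ready* if $|v|=R(v)$. By Step 1, Rule 1 takes a ready vector to a ready vector in one cycle.

*Step 3: expansion.* Fix $N$ with $c\,\theta^N\le1/4$. Let $v,\bar v$ be ready, span a plane contained in $\mathcal C_B$, and generate the same $N$ cycles. Below, $o(1)$ is uniform as $\epsilon\to0$ and $M\to\infty$.

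By Step 2, these cycles multiply the area spanned by $\pi v,\pi\bar v$ by $(1+o(1))D_N$, where $D_N$ is computed from $B$ and the core pairs. The core pairs are maximal violating pairs and $\sigma<1$. So for small $\epsilon$ and large $M$, they form a chain with the projection of $\pi v$ onto $H_B$. By (4.1), $\|\pi v\|^2$ is multiplied by at most $(1/4+o(1))D_N$, and the same holds for $\bar v$.

We can therefore fix $\epsilon$ and $M$ so that $\sin\angle(\pi v,\pi\bar v)$ at least doubles. The images satisfy the same hypotheses. Hence, if $v$ and $\bar v$ share $kN$ cycles,

$$\sin\angle(\pi v,\pi\bar v)\le2^{-k}.\tag{4.5}$$

Choose $v^\circ,\tilde v$ such that $\pi v^\circ,\pi\tilde v$ form a basis of some $H_B$, with the extra entries of each vector equal to the mean of its core entries. Every $v$ in a small ball $\mathcal O$ around $v^\circ$ is ready, and spans with $\tilde v$ a plane in $\mathcal C_B$. By (4.5), on each line parallel to $\tilde v$, the points of $\mathcal O$ that produce $kN$ given cycles form a set of diameter $O(2^{-k})$. Fubini's theorem gives the volume bound. Rescaling places $\mathcal O$ in $\Omega$.

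*Step 4: the labels.* The maximizer of $y^Tu-\frac12u^TKu$ over $e^Tu=0$ has the form $Ly$, where $L$ is positive semidefinite with null space spanned by $e$. Choose $y\in\{\pm1\}^l$ to maximize $y^TLy$. Changing the sign of $y_i$ cannot increase this value, so $y_i(Ly)_i\ge L_{ii}>0$. For large $C$, the optimum is therefore $\alpha_i^*=y_i(Ly)_i$, and all variables are free. This remains true for nearby $K$. □

We now prove the two lemmas behind (4.1).

**Lemma 1** *For $K_{FF}=K^\delta$, all cosines are positive, and (4.1) holds with $\theta=1-\delta^2/12$ and some $c$.*

**Proof.** The vectors

$$h_1=(1,1,-1,-1)^T,\quad h_2=(1,-1,1,-1)^T,\quad h_3=(1,-1,-1,1)^T$$

are eigenvectors of $K^\delta$, with eigenvalues $a_1=1-4\delta$, $a_2=1-2\delta$, $a_3=1$. Write $v=\sum_r\xi_rh_r$.

Up to sign, the six vectors $d_B$ are $(h_r+\varepsilon h_s)/2$ with $r<s$ and $\varepsilon=\pm1$. Such a pair has violation $2|\xi_r+\varepsilon\xi_s|$. By (2.1), its step is

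$$\xi_r'=\frac{a_s\xi_r-\varepsilon a_r\xi_s}{a_r+a_s},\qquad \xi_s'=-\varepsilon\xi_r',\tag{4.6}$$

and the third coordinate $\xi_p$ is unchanged.

We use $(\xi_r,\xi_p)$ as coordinates on $H_B$, and put $t\equiv|\xi_r|=|\xi_s|$, $z\equiv|\xi_p|$. The maximal violation is $2(t+\max(t,z))$. Let $(t',z')$ be the corresponding numbers after the next step, and $J$ the absolute determinant of that step in these coordinates. By (4.6) and (2.2), there are three types of steps to a different pair.

**(a)** The new pair has the same $r,s$ and the opposite $\varepsilon$. Its violation is $4t$, and

$$t'=Jt,\qquad z'=z,\qquad J=\frac{|a_r-a_s|}{a_r+a_s}\in[\delta,3\delta].$$

It is $\sigma$-greedy only if $z\le1.025\,t$.

**(b)** The new pair involves $p$ and one of $r,s$, say $r$, and has violation $2(z+t)$. With $\lambda\equiv a_p/a_r\in[0.96,1.042]$,

$$t'=J|z-\lambda t|,\qquad z'=t,\qquad J=\frac1{1+\lambda}\in[0.489,0.511].$$

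It is $\sigma$-greedy only if $t\le1.025\,z$.

**(c)** The new pair is as in (b), but has violation $2|z-t|$. Then $t'=J(z+\lambda t)$, with $z'$ and $J$ as in (b). It is $\sigma$-greedy only if

$$t\le\frac{1-\sigma}{1+\sigma}\,z\le0.61\,\delta z.$$

In every case $J>0$, so all cosines are positive. Define

$$W\equiv tz+\delta^2g^2,\qquad g\equiv\begin{cases}t&\text{if }t\ge0.9\,\delta z,\\ z&\text{otherwise.}\end{cases}$$

We claim that every $\sigma$-greedy step satisfies

$$W'/J\le W-0.09\,\delta^2\max(t,z)^2.\tag{4.7}$$

For type (a), we have $g=t$ and $g'=t'$. Therefore

$$W'/J=tz+\delta^2Jt^2\le W-0.97\,\delta^2t^2,$$

which implies (4.7).

For type (b) or (c) with $t<0.9\,\delta z$, we have $g=z$ and $g'=t'\le1.01\,Jz$. Also $t'z'/J\le tz+\lambda(0.61\,\delta z)^2$. Therefore

$$W'/J\le tz+(0.388+0.522)\,\delta^2z^2=W-0.09\,\delta^2z^2.$$

The remaining case is type (b) with $0.9\,\delta z\le t\le1.025\,z$. Since $\lambda\ge0.9$ and $(\lambda+0.9)t\le2z$, we have $|z-\lambda t|\le z-0.9t$. Hence $(g')^2\le J^2z^2+t^2$, and

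$$\begin{aligned}W'/J&\le tz-0.9\,t^2+\delta^2(0.511\,z^2+2.05\,t^2)\\ &\le tz-0.1\,t^2-0.13\,\delta^2z^2.\end{aligned}$$

The last line uses $0.799\,t^2\ge0.647\,\delta^2z^2$. This proves (4.7).

Now

$$0.81\,\delta^4\max(t,z)^2\le W\le(1+\delta^2)\max(t,z)^2.$$

So $W$ is comparable to $\|u\|^2$, and (4.7) gives $W'\le(1-\delta^2/12)JW$. Along a chain, the product of the factors $J$ equals $D_n$ up to a bounded factor, because the two measure area in different fixed coordinates on the first and last planes. The lemma follows. □

**Lemma 2** *There are a neighborhood $\mathcal N$ of $K^\delta$ and constants $c$ and $\theta<1$ such that, for all $K_{FF}\in\mathcal N$, all cosines are positive and (4.1) holds.*

**Proof.** Near $K^\delta$, all cosines exceed some $c_1>0$. By Lemma 1, there is $N$ such that chains of length $N$ for $K^\delta$ satisfy $\|u^{N+1}\|^2\le\frac14D_N\|u^1\|^2$.

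For all matrices close enough to $K^\delta$, the same holds with $\frac12$ in place of $\frac14$. Otherwise, take matrices tending to $K^\delta$ and counterexamples with $\|u^1\|=1$. Pass to a subsequence on which the pairs are fixed and $u^1$ converges. Condition (2.2) is closed, so the limit is a chain for $K^\delta$ that violates the bound with $\frac14$.

Splitting an arbitrary chain into blocks of length $N$ gives (4.1) with $\theta=2^{-1/N}$ and $c=2c_1^{-N}$. □

# 5 Some Practical Considerations

The condition number of $K^\delta$ is $(1+6\delta)/(1-4\delta)$, which tends to one as $\delta\to0$. So good conditioning, although it improves the bound behind Theorem 1, does not make the final iterations regular.

These matrices arise from the RBF kernel $K_{ij}=e^{-\|x_i-x_j\|^2}$. Take four points $(\pm s_1,\pm s_2,\pm s_3)$ with an even number of minus signs. Opposite edges then have equal squared lengths $4(s_r^2+s_{r'}^2)$. These can be made equal to $-\ln\delta$, $-\ln2\delta$ and $-\ln3\delta$ with all $s_r>0$, because $6\delta<1$.

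Software usually starts at $\alpha=0$, so one may ask whether this particular point escapes the results above. It does not.

**Theorem 7** *For the RBF kernel and $C=2$, there is a nonempty open set of six-point training sets in $R^3$ that satisfy Assumptions 1 and 2 and have the following property. For almost every one of them, Rule 1 or Rule 2 started at $\alpha^0=0$ runs forever, its working sets are not eventually periodic, its normalized errors have infinitely many limit points, and its rate exists.*

**Proof.** Let $y=(1,-1,1,1,-1,-1)^T$ and $F=\{3,4,5,6\}$. Consider distinct points satisfying these open conditions:

- $x_3,\ldots,x_6$ are affinely independent;
- $K_{FF}\in\mathcal N$, and $K_{FF}$ is within $\delta$ of $K^\delta$;
- $K_{12}>1-\delta$, and $K_{i1},K_{i2}<\delta$ for $i\in F$.

The RBF matrix of distinct points is positive definite. For small $\delta$, the optimality conditions give $\alpha_1^*=\alpha_2^*=2$, $\alpha_i^*=1+O(\delta)$ for $i\in F$, and $b^*=O(\delta)$. Also $G_1(\alpha^*)=1+O(\delta)$ and $G_2(\alpha^*)=-1+O(\delta)$. So Assumption 2 holds, and $\epsilon_0$ can be chosen independently of $\delta$.

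Both rules first select $\{1,2\}$ and set $\alpha_1=\alpha_2=2$. After this, $G_i=y_i-2(K_{i1}-K_{i2})$ for $i\in F$. Call this vector $\gamma\in R^4$. Each of the next two iterations pairs an unused positive point of $F$ with an unused negative one, and takes a step of length $1+O(\delta)$ that no bound cuts short. Thus $\alpha^3\in\Omega$, and

$$u^3=-P_{B_2}P_{B_1}L\gamma,$$

where $L$ is defined from $K_{FF}$ as in Step 4 above. For each possible $B_1,B_2$, this is a linear map of $\gamma$ modulo constants onto $H_{B_2}$.

The proofs of Theorems 4 and 5 exclude only a null subset of $H_{B_2}$. Hence only a null set of $\gamma$ modulo constants is exceptional.

Fix $x_2,\ldots,x_6$. The map from $x_1\in R^3$ to $\gamma$ modulo constants is real analytic. At the circumcenter of $x_3,\ldots,x_6$, the gradients of $K_{i1}-K_{31}$, $i=4,5,6$, are nonzero multiples of $x_i-x_3$, so the Jacobian is nonsingular there. It is therefore nonsingular almost everywhere, and the exceptional $x_1$ form a null set. Fubini's theorem completes the proof. □

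On the problems of Theorem 4, inequality (4.3) shows that turning the error by an angle $\epsilon$ within its plane changes the working sets within $O(\log(1/\epsilon))$ iterations. Part 3 shows that recording the working sets of one run and reusing them from another start loses a fixed factor per iteration. So the benefit of greedy selection there cannot be explained by its having found a good ordering of the pairs.

# 6 An Example

We return to the example of Lin (2001), now with $l$ equidistant points. Let

$$K=(1-a)I+aee^T,\qquad 0\le a<1.$$

The case $a=0$ is the limit of the RBF matrix of any distinct points as the kernel width tends to zero. Suppose both classes are present and $C>2/(1-a)$. Then $\alpha_i^*=2l_i/(l(1-a))$, where $l_i$ is the size of the class that does not contain $i$. All variables are free, so both assumptions hold.

Here $v=-(1-a)u$ and $\sum_iv_i=0$. Rules 1 and 2 coincide: *each iteration replaces a largest and a smallest entry of $v$ by their mean.* In this section ties may be broken arbitrarily.

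Call a maximal set of indices with equal entries a *group*. If the two extreme groups have sizes $p\le q$, the next $p$ iterations form a *round*. A round creates a group of size $2p$ at the midpoint and leaves $q-p$ indices at one extreme.

**Theorem 8** *Write $l=2^rm$ with $m$ odd. For almost every $\alpha^0\in\Omega$, the number of groups at the end of a round is eventually a constant $s$, and the following hold.*

1. *If $m=1$, the method reaches $\alpha^*$ in finitely many iterations.*
2. *If $m\ge3$, then $2\le s\le(m+1)/2$. If $s=2$, the ratios $(f(\alpha^{k+1})-f^*)/(f(\alpha^k)-f^*)$ are eventually periodic. If $s\ge3$, the working sets are not eventually periodic.*

*For every $m\ge5$, we have $s=(m+1)/2\ge3$ on a nonempty open set of starts.*

Shi et al. (2016) showed that some sequence of pairwise averages reaches the mean from every start exactly when $l$ is a power of two. Part 1 says that the greedy rule then almost surely terminates too.

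**Proof.** For almost every start, the differences $v_i-v_1$, $i>1$, are linearly independent over the rationals. Each round preserves this property for the differences between group values. So a midpoint never coincides with an existing value, and no group has value zero unless it is the only group.

The number of groups thus drops by one when $p=q$ and is otherwise unchanged. We may assume that it has reached its final value $s$.

An odd common divisor of the new group sizes also divides the old ones. So the greatest common divisor of the sizes is always a power of two, and $s=1$ forces $m=1$. From now on let $s\ge2$. Each round removes one extreme value and inserts a midpoint.

*Any $s-1$ consecutive rounds at least halve the range, with equality only if they all remove values from the same side.* To see this, scale the initial interval of values to $[0,1]$, and suppose the final interval $[\beta,\beta']$ has length at least $1/2$. Each inserted value is the midpoint of an interval lying between $[\beta,\beta']$ and $[0,1]$. It therefore belongs to $[\beta,\beta']$ and has not been removed. As $s-1$ of the $s$ final values are such midpoints, one of $\beta,\beta'$ is a midpoint. This is possible only if $[\beta,\beta']$ is $[0,1/2]$ or $[1/2,1]$, in which case one original extreme was never removed.

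In particular, the range tends to zero. No group has value zero, so every group eventually becomes extreme.

Let $2^b$ be the largest power of two dividing all group sizes, and call a group *odd* if its size is an odd multiple of $2^b$. The exponent $b$ never decreases, so it is eventually constant. After that, the number of odd groups drops by two when both extreme groups are odd, and is otherwise unchanged. So eventually two odd groups never meet.

A round between an odd and an even group leaves an odd group at an extreme. A second odd group would eventually become extreme and meet it. Hence there is exactly one odd group. It follows that $b=r$ and $m\ge2s-1$. This proves part 1 and the bounds on $s$.

If $s=2$, the two group sizes determine the ratios during a round and the sizes after it. The ratios are therefore eventually periodic.

Let $s\ge3$, and suppose the working sets are eventually periodic. The partition into groups is determined by the earlier working sets, so it too is eventually periodic. Choose a period of $N$ rounds, with $N$ a multiple of $s-1$.

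Vectors $v$ that are constant on the groups of one such partition form a space of dimension $s-1$. Let $\mathcal S$ be the cone of those with rationally independent differences from which the given periodic sequence is $1$-greedy. The linear map $A$ of one period sends $\mathcal S$ into itself. Each round has absolute determinant $1/2$ on the differences of group values, so $|\det A|=2^{-N}$.

Let $\mathcal S_1$ be the part of $\mathcal S$ with range at most one. The halving property gives

$$A\mathcal S_1\subset2^{-N/(s-1)}\mathcal S_1,$$

and the two sets have the same finite volume. So, for almost every point of $\mathcal S$, each successive block of $s-1$ rounds halves the range exactly. Applying this argument at each shift of the period gives the same conclusion for every block of $s-1$ consecutive rounds.

These blocks overlap because $s\ge3$, so all rounds remove values from the same side. The group at the other extreme then loses members forever, which is impossible. Thus $\mathcal S$ is null. There are countably many choices of the periodic sequence and the iterations before it, and each gives a linear map from the start onto the space above. This proves part 2.

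Finally, consider $(m-1)/2$ groups of size $2^{r+1}$ and one extreme group of size $2^r$. A round reproduces this pattern. A group of size $2p$ and value $\xi$ arises in one round from two groups of size $p$ with values $\xi\pm\Xi$, when $\Xi$ is large. Splitting repeatedly in this way gives a start with distinct entries. All nearby starts undergo the same rounds and reach the same pattern. Removing the countably many hyperplanes on which values later coincide leaves $s=(m+1)/2$ for almost every start in this open set, which is the sense in which the last assertion is meant. □

For $l=5$ we can find the rates exactly. Put $m_1\equiv(v_1+v_5)/2$ and $m_2\equiv(v_2+v_4)/2$, and let

$$\mathcal O\equiv\{\alpha\in\Omega\mid v_1>v_2>m_2>m_1>v_3>v_4>v_5\}.$$

We write $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$ for the dilogarithm.

**Theorem 9** *Let $l=5$ and $\alpha^0\in\mathcal O$.*

1. *The rates that occur are exactly the numbers in $[1/4,\,2^{-4/3}]$.*
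2. *For almost every start, the rate is*
$$\exp\left(-2\,\frac{\ln2\,\ln(9/2)-\mathrm{Li}_2(-1/2)}{\ln(27/2)}\right)\approx0.3180.$$
3. *For a dense $G_\delta$ set of starts, $(f(\alpha^k)-f^*)^{1/k}$ has lower limit $1/4$ and upper limit $2^{-4/3}$, so there is no rate.*

**Proof.** After two iterations the entries are $v_3,m_1,m_1,m_2,m_2$. Up to an affine change of scale they are $0,x,x,1,1$, where $x=(m_1-v_3)/(m_2-v_3)$. The map from $\mathcal O$ to $x$ is a submersion onto $(0,1)$, so it suffices to prove the statements for $x$.

The next iteration gives $\frac12,\frac12,x,x,1$. Measuring distances from the entry $1$ and rescaling, we obtain the same form again. The range is multiplied by $\varphi(x)\equiv\max(\frac12,1-x)$, and $x$ is replaced by

$$T(x)=\begin{cases}\dfrac1{2(1-x)}&\text{if }x\le\frac12,\\[2mm] 2(1-x)&\text{if }x\ge\frac12.\end{cases}$$

Both $T$ and $\varphi$ are continuous on $[0,1]$. The error $f-f^*$ is comparable to the squared range.

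If $x\le\frac12$, then $T(x)\ge\frac12$. Combining these two iterations gives the map

$$S(x)=\begin{cases}\dfrac{1-2x}{1-x}&\text{on the left branch }[0,\frac12],\\[2mm] 2(1-x)&\text{on the right branch }[\frac12,1].\end{cases}$$

The left branch takes two iterations and multiplies the range by $(1-x)/2$. The right branch takes one and multiplies it by $1/2$.

Both branches are onto, and $|S'|\ge1$. We have $|S'|=2$ on the right branch, and two successive left steps require $x\ge1/3$, where $|S'|\ge9/4$. Hence $|(S^2)'|\ge2$. So every sequence of branches is realized, and points that share their next $n$ branches are within $2^{-\lfloor n/2\rfloor}$ of each other.

*Part 1.* Since $\varphi\ge1/2$, every lower limit is at least $1/4$. The product of three consecutive factors $\varphi$ is at most $1/4$. Indeed, two of them equal $1/2$ unless the first and third points are below $1/2$, and then the product is $(1-x)\cdot\frac12\cdot\frac{x}{1-x}=x/2$. So every upper limit is at most $2^{-4/3}$.

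The fixed point $2/3$ of $T$ has rate $1/4$, and the cycle $0,\frac12,1$ has rate $2^{-4/3}$. Following the branches of either orbit for a block of any length changes the logarithm of the range as that orbit does, up to a bounded error. Alternating such blocks, with linearly growing lengths in a prescribed proportion, gives every intermediate rate.

*Part 3.* The preimages of $2/3$ and of $0$ are both dense. For each $n$, consider the set of $x$ for which the $k$th root of the squared range is below $1/4+1/n$ for some $k\ge n$. It is open and dense. So is the corresponding set for values above $2^{-4/3}-1/n$. We intersect these sets over $n$.

*Part 2.* The function

$$\psi(x)\equiv\frac5{(1+x)(3-2x)}=\frac1{1+x}+\frac2{3-2x}$$

is an invariant density for $S$. We found it by the dual interval method for fractional linear maps (Schweiger, 1995), but it can be checked directly. The inverse branches are $1-x/2$ and $(1-x)/(2-x)$, and their contributions add up to

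$$\frac5{(4-x)(1+x)}+\frac5{(4-x)(3-2x)}=\psi(x).$$

The total mass of $\psi$ is $\ln6$, and its mass on the left branch is $\ln(9/4)$. By Theorem 2, along almost every orbit, a step of $S$ takes on average $\ln(27/2)/\ln6$ iterations. It lowers the logarithm of the range on average by $(\ln2\ln6+\mathcal I)/\ln6$, where

$$\begin{aligned}\mathcal I&=-\int_0^{1/2}\ln(1-x)\,\psi(x)\,dx\\ &=\Big[\ln t\,\ln\frac{1-t/2}{1+2t}+\mathrm{Li}_2(t/2)-\mathrm{Li}_2(-2t)\Big]_{t=1/2}^{1}\\ &=\ln2\,\ln\tfrac34-\mathrm{Li}_2(-\tfrac12).\end{aligned}$$

The last line uses the standard identities

$$\mathrm{Li}_2(-1)=-\tfrac{\pi^2}{12},\qquad \mathrm{Li}_2(\tfrac12)=\tfrac{\pi^2}{12}-\tfrac12\ln^22,$$

$$\mathrm{Li}_2(\tfrac14)=2\,\mathrm{Li}_2(\tfrac12)+2\,\mathrm{Li}_2(-\tfrac12),\qquad \mathrm{Li}_2(-2)=-\tfrac{\pi^2}6-\tfrac12\ln^22-\mathrm{Li}_2(-\tfrac12).$$

The logarithm of the rate is $-2$ times the quotient of the two averages. □

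# 7 Discussion

The analogy between SMO and steepest descent yields linear convergence, but it does not extend to the limiting behavior. On the problems of Theorem 5, the rate is an ergodic average with two factors. One is the geometric mean of the cosines between successive working sets. The other is $e^{-\chi}$, a gain that comes from adapting the working set to the current error. This link between information and contraction resembles the data-rate theorems of feedback control (Nair and Evans, 2004).

The results have three main limitations.

1. The open sets of problems are specially constructed, and we have not estimated their size. We do not claim that typical large training sets lead to chaos. The matrices of Theorem 6 are also ill conditioned, and that proof covers only Rule 1 with ties broken by index.
2. The starts without a rate in Theorem 9 form a null set. We do not know whether the rate exists almost everywhere for every problem satisfying Assumptions 1 and 2.
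3. We have considered only working sets of size two. Larger working sets give projections of higher codimension, and their final iterations remain to be studied.
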